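# THE COST OF REUSING A SAMPLE: NEARLY TIGHT PASS AND ACCESS BOUNDS FOR NONCONVEX STOCHASTIC OPTIMIZATION WITH LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low dimension, about $\epsilon^{-2}$ samples determine an $\epsilon$-stationary point of a smooth stochastic objective, yet incremental methods read $\epsilon^{-3}$ or $\epsilon^{-4}$. We ask whether returning to a stored sample closes this gap. We assume a Lipschitz gradient, bounded gradient variance, and a mean-square smoothness constant $L\in[1,1/\epsilon]$. The solver may reread fixed, disjoint blocks of the sample in any adaptive order, compute without limit on each block, and keep a permanent record. We prove that, in polylogarithmic dimension and up to logarithmic factors, it needs $L\epsilon^{-3}$ reads in the worst case, unless a block or the record is as large as $\epsilon^{-2}$ samples. If the sampled values have variance at most $V^2$, and the blocks and record are no larger than $m$ samples, the bound is multiplied by $\min\{1,V/\sqrt m\}$. With polylogarithmic memory and unrestricted $V$, it follows that the optimal number of passes over $n$ samples is $1+L/(n\epsilon^3)$, up to logarithmic factors, once $n$ exceeds $\epsilon^{-2}$ by such factors. A simple filter with a stopping criterion attains this number.

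**Key words.** Stochastic Optimization, Statistical Filtering, Sample Average Approximation, Multipass Algorithms, Lower Bounds

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E[f(x,W)],\tag{1.1}$$

where $f$ is known, $W\in\{0,1\}^p$ has an unknown distribution, and independent copies of $W$ are available. We seek an $\epsilon$-stationary point, that is, an $x$ with $\|\nabla F(x)\|\le\epsilon$.

Patel [14] compares sample average approximation (SAA), Bayesian optimization and incremental estimation, and asks for one method with the advantages of all three. His proposal carries a small filtered state and applies a deterministic solver to a surrogate built from that state and one sample function.

His question has a quantitative form. In low dimension, SAA needs only about $\epsilon^{-2}$ samples, whereas incremental methods use $\epsilon^{-4}$ [9] or, under mean-square smoothness, $\epsilon^{-3}$ [5]. Can filtering, powerful subproblem solvers and repeated use of the data turn the smaller sample into less work? Three lines of research bear on this question.

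1. In the oracle approach, the solver sees values and gradients. Arjevani et al. [1], the closest earlier work, prove that $\epsilon^{-4}$ and $\epsilon^{-3}$ are optimal in this model when the dimension is polynomial in $1/\epsilon$. However, a solver for (1.1) holds the entire function $f(\cdot,W)$, as in the global oracle of [6]. Methods that solve subproblems on a batch need not fit the local model (see [19]).

2. In the memory–sample approach, computation is free but storage is limited. Lower bounds are known for estimation and simple optimization problems [16], for parity learning and its noisy variants [15, 8, 7, 18], and for parity learning with a constant number of passes [11]. Memory bounds are also known for convex optimization with a gradient oracle [12]. These results do not determine the number of passes needed for (1.1), which can be polynomial in $1/\epsilon$.

3. In the local search approach, a long descending path is hidden in a low-dimensional function [17, 10, 4], or is divided between communicating parties [3]. These constructions do not address data consisting of independent samples from one distribution.

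In this work, we bound the number of samples that a solver must read, counted with repetition, without restricting what it computes from a block or when it returns to that block. Under assumptions (A1)–(A3) below, suppose that the blocks and everything the solver writes down are no larger than $m$ samples, where $m$ is below $\epsilon^{-2}$ by a polylogarithmic factor. Then, up to logarithmic factors, it needs

$$L\epsilon^{-3}\min\{1,V/\sqrt m\}$$

reads (Theorem 3.9). This yields nearly tight bounds on passes over short samples (Corollary 4.1) and on calls to an arbitrary single-sample oracle with answers of polynomial length (Corollary 4.2).

The main difficulty is that a solver can compare its readings of the same data. We therefore cannot alter the distribution between passes to conceal the undiscovered part of the problem. Instead, we build an objective from a chain of random keys, each of which appears in only six stages of the chain. We then exclude the premature discovery of each key by a change of measure involving only those six stages.

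## 2. Principles of Sample Reuse

Throughout, $0<\epsilon\le1/4$, $1\le L\le1/\epsilon$, $V\ge1$, and $f(\cdot,w)$ is continuously differentiable. We assume the following for all $x,x'$.

- **(A1)** $F(0)-\inf F\le1$, and $\nabla F$ is $1$-Lipschitz.
- **(A2)** $\mathbb E\|\nabla f(x,W)-\nabla F(x)\|^2\le1$, and $\operatorname{Var}f(x,W)\le V^2$.
- **(A3)** $\mathbb E\|\nabla f(x,W)-\nabla f(x',W)\|^2\le L^2\|x-x'\|^2$.

The case $L=1$ is the usual mean-square smooth setting. The case $L=1/\epsilon$ represents the bounded variance setting, because our upper bound then does not use (A3). The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polynomial in $d$ and $\log(p/\epsilon)$.

**DEFINITION 2.1.** *Let $W_1,\dots,W_n$ be independent copies of $W$, partitioned in advance into blocks. A solver has a random seed and an initially empty record. At each step, it uses these either to stop and output a point, or to select a block and a positive message length. It then appends a binary message of that length, which is an arbitrary function of the seed, the record and the block.*

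*Its work is the sum of the sizes of the selected blocks. It is $m$-limited if each block has at most $m$ samples and the record never exceeds $mp$ bits.*

The sample size $n$ is unrestricted, and the solver never forgets its record. Before proving a lower bound, we establish what can be achieved. The filter below uses the gradient differences of [5], arranged in a binary tree as in [2].

**PROPOSITION 2.2.** *Assume (A1)–(A3). There is an $n_0=\tilde O(\epsilon^{-2})$ such that, for every $n\ge n_0$, an $\epsilon$-stationary point can be found with probability at least $1-\epsilon$ in each of the following ways:*

*(a) by one joint computation on $n_0$ samples;*

*(b) by cycling through $W_1,\dots,W_n$ in order, retaining $\tilde O(1)$ bits between samples, and reading $\tilde O(L\epsilon^{-3})$ samples;*

*(c) for $1\le m\le\epsilon^{-2}$, by one joint computation on $m$ samples followed by the procedure in (b), with $\tilde O(L\epsilon^{-3}\min\{1,V/\sqrt m\})$ reads.*

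*Proof.* Let $\mathcal X$ be the set of points of $\frac{\epsilon}{50\sqrt d}\mathbb Z^d$ with norm at most $14/\epsilon$. Let $2^J$ be the largest power of two not exceeding $1/(L\epsilon)$.

First, a coordinatewise median of means estimates $\nabla F(x)$ to accuracy $\epsilon/(10(J+1))$ from $\tilde O(\epsilon^{-2})$ consecutive samples. If $j<J$ and $\|x-x'\|\le2^j\epsilon$, it estimates $\nabla F(x)-\nabla F(x')$ to the same accuracy from $\tilde O(L^24^j)$ consecutive samples. Choose $n_0$ to exceed these window lengths.

The failure probability is exponentially small in the number of groups, and $\log|\mathcal X|=\tilde O(1)$. Hence, with probability at least $1-\epsilon/2$, the estimates are accurate simultaneously for all points and pairs in $\mathcal X$, all $j$, and all cyclic windows starting in the first $\tilde O(\epsilon^{-4})$ positions. This uniformity permits reuse of the data. Since $\|\nabla F\|=O(1/\epsilon)$ on $\mathcal X$, we may clip and round the sampled gradients to $O(\log(d/\epsilon))$ bits per coordinate. By Chebyshev's inequality, clipping affects a given group with probability at most $1/8$, which the median tolerates.

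Second, we choose $\Delta\le1$ and $x_0\in\mathcal X$ such that

$$\|x_0\|\le8/\epsilon,\qquad F(x_0)-F(x)\le\Delta+\tfrac\epsilon4\|x-x_0\|\quad(x\in\mathcal X).\tag{2.1}$$

For (b), take $x_0=0$ and $\Delta=1$. For (c), a median of means on $m$ samples gives $|\hat F-F|\le\Delta/2$ on $\mathcal X$ with probability at least $1-\epsilon/2$, where $\Delta=\tilde O(V/\sqrt m)$, provided that this quantity is at most one. A minimizer of $\hat F(x)+\epsilon\|x\|/4$ over $\mathcal X$ then satisfies (2.1). Otherwise, use the choice for (b).

Third, we define the filter. If $2^J$ divides $k$, let $\hat G_k$ be a direct estimate of $\nabla F(x_k)$. Otherwise, let $2^j$ be the largest power of two dividing $k$, and obtain $\hat G_k$ by adding an estimate of $\nabla F(x_k)-\nabla F(x_{k-2^j})$ to $\hat G_{k-2^j}$. This requires storing $J+1$ iterates and their gradient estimates, and it gives $\|\hat G_k-\nabla F(x_k)\|\le\epsilon/10$.

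Stop if $\|\hat G_k\|\le0.9\epsilon$, in which case $x_k$ is $\epsilon$-stationary. Otherwise, round $x_k-\frac\epsilon2\hat G_k/\|\hat G_k\|$ to the lattice to obtain $x_{k+1}$. The step has length at most $0.51\epsilon$, and

$$F(x_{k+1})-F(x_k)\le\left(-0.49\cdot0.9+0.051+\tfrac12\,0.51^2\right)\epsilon^2\le-\epsilon^2/4 .$$

By (2.1) and induction, there are at most $N=9\Delta/\epsilon^2$ steps, and all iterates lie in $\mathcal X$. The number of reads is

$$\tilde O\Big((1+N2^{-J})\epsilon^{-2}+\sum_{j<J}N2^{-j}L^24^j\Big)=\tilde O(\epsilon^{-2}+L\Delta\epsilon^{-3}).$$

This proves (b) and (c). Finally, for (a), run (b) within one block of $n_0$ samples. ∎

## 3. The Lower Bound

We first construct a family of objectives, then the observations, and finally analyze the record of a solver. Put $\Lambda=\lceil\log_2(p/\epsilon)\rceil$, and assume that

$$p\ge\Lambda^c,\qquad1\le m\le\epsilon^{-2}\Lambda^{-c},\tag{3.1}$$

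where $c\ge300$ is a sufficiently large absolute constant. These conditions imply $\Lambda\ge c$, so we may take $\Lambda$ to be large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Set $K=2\Lambda^3$ and $M=\Lambda^{10}$, and let $\nu$ be the largest integer with

$$2^\nu\le M^{-14}L\epsilon^{-1}\min\{1,V/\sqrt m\}.\tag{3.2}$$

Then $2\le\nu\le2\Lambda-2$.

### 3.1. An Objective with a Hidden Chain of Keys

Each stage of the chain has a well centered at its key. A deep, narrow well would be easy to detect from samples. We therefore pass the accumulated depth from narrow wells to wider ones.

**3.1.1. The stages.** Define sequences $\sigma_0=(0)$ and $\sigma_e=(e,\sigma_{e-1},e,\sigma_{e-1},e)$, and write $\sigma_\nu=(e_1,\dots,e_\ell)$. Then $\ell=2^{\nu+2}-3$. Stage $j$ has *level* $e_j$ and *width* $h_j=2^{e_j}$. Consecutive levels differ by one, exactly $2^\nu$ stages have level zero, and the widths in a copy of $\sigma_e$ sum to $(3e+1)2^e$. Put $h_j=2^\nu$ for integers $j\notin[1,\ell]$.

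If $e_j<\nu$, let $j^+$ be the first later stage of higher level. Its level is $e_j+1$. If $e_j=\nu$, put $j^+=\infty$. At most three stages share a value of $j^+$. Define

$$\lambda_j=h_j+\sum_{i:\,i^+=j}\lambda_i .$$

By induction, the $\lambda_j$ of the level-$e$ stages in a copy of $\sigma_e$ sum to $(3e+1)2^e$. Thus $\lambda_j\le(3\nu+1)h_j$.

For $0\le j\le\ell$ and $1\le i\le\ell$, define the sets of stages

$$N(j)=\{i\in[1,\ell]:|i-j|\le1\text{ or }|i^+-j|\le1\},\qquad G(i)=\{j\in[1,\ell]:i\in N(j)\}.$$

Then $N(0)=\{1\}$, $i\in G(i)$, and

$$|N(j)|\le12,\qquad|G(i)|\le6,\qquad G(i)\subset[i-1,\ell],\qquad h_j/4\le h_i\le2h_j\ \ (i\in N(j)).\tag{3.3}$$

The variable $x$ consists of a scalar $\tau$ and, for each level, fifteen *registers* in $\mathbb R^K$. Thus $d=1+15(\nu+1)K=O(\Lambda^4)$.

Associate with stage $i$ the interval $\mathcal I_i=(i-3,i^++3)$. A real number $t$ lies in at most fifteen such intervals of one level: three with $i\le t\le i^+$, three with $t<i$, and nine with $i^+<t$. We can therefore greedily assign each stage a register of its level, so that stages with intersecting intervals use different registers. Let $y_i$ be the content of the register of stage $i$, divided by $h_i$.

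**3.1.2. The objective.** Let $h(t)$ be the piecewise linear interpolant of the $h_j$. Define the clock $t=t(\tau)$ by $\tau=\int_0^th$. Put $\chi(t)=\int_{-\infty}^t(1-|v|)_+\,dv$, and define the depth of well $j$ by

$$D_j(t)=\lambda_j[\chi(t-j)-\chi(t-j^+)]\ge0 .$$

The definition of $\lambda_j$ gives $\sum_jD_j(t)=\sum_{j=1}^\ell h_j\chi(t-j)$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(t)=h(t)(2\min\{1,t_+\}-1)$. Since $h_0=h_1$,

$$\Phi'(t)-2\sum_{j=1}^\ell D_j'(t)=-h(t)\qquad(t\le\ell).\tag{3.4}$$

We use three scalar functions.

- Let $\varphi=1$ on $[0,1/2]$ and $\varphi=0$ on $[1,\infty)$, with $\varphi(1-v/2)=3v^2-2v^3$ for $v\in[0,1]$. Then $-3\le\varphi'\le0$, and $|\varphi'|\ge\varphi$ wherever $\varphi\le1/2$.
- Let $\gamma(v)=v^2/(1+v^2)$. Then $\gamma'(v)\ge v/50$ on $[0,3]$.
- Let $\zeta(0)=0$ and $\zeta'(v)=\operatorname{sign}(v)\min\{1,(|v|-1)_+\}$. Let $\Psi$ be the sum of $2^e\zeta(v/2^e)$ over all levels $e$ and all coordinates $v$ of the level-$e$ registers.

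The *keys* are $z=(z_1,\dots,z_\ell)$, where $z_j\in\{\pm1\}^K$ and $z_1$ is fixed. Put $\kappa_0=1$, and

$$\kappa_j=\varphi(\|y_j-z_j\|),\qquad\omega_j=\varphi(|t-j|/2),\qquad g_j=1-\frac1{24K}\sum_{i\in N(j)}\sum_{k=1}^K\gamma(y_{ik}-z_{ik}).$$

Note that $1/2\le g_j\le1$. Define

$$H_z(x)=\Phi(t)+\Psi-2\sum_{j=1}^\ell\kappa_jD_j(t)-\frac1{100}\sum_{j=0}^\ell h_j\kappa_j\omega_jg_j .\tag{3.5}$$

Inside well $j$, the last sum guides the registers of $N(j)$ toward their keys. The next result shows that every nearly stationary point reveals the final key.

**LEMMA 3.1.** *If $\|y_\ell-z_\ell\|>1/2$, then $\|\nabla H_z(x)\|\ge1/M$. Moreover, $H_z(0)-\inf H_z=O(\nu2^\nu)$.*

*Proof.* We begin with two observations. Stage $i$ affects (3.5) only when $t\in\mathcal I_i$, and then no other stage uses its register. For such $t$, the derivative of each summand with respect to $y_{ik}$ is zero or has the sign of $y_{ik}-z_{ik}$. Hence these contributions cannot cancel.

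Also, at most four $\omega_j$ are nonzero, each with $h_j\le4h(t)$ and $|\omega_j'|\le3/2$. Since $\partial_\tau=h(t)^{-1}\partial_t$, the last term of (3.5) contributes at most $1/4$ in absolute value to $\partial_\tau H_z$.

Call $j\in\{0,\dots,\ell\}$ *current* if $|t-j|<1$. A current index has $\omega_j=1$.

First, suppose that a current $j$ has $\kappa_j\ge1/2$. If some $i\in N(j)$ has $\|y_i-z_i\|>1/2$, choose $k$ with $|y_{ik}-z_{ik}|>1/(2\sqrt K)$. If this difference is at least $3$, then $\Psi$ contributes a derivative of magnitude one. Otherwise, $g_j$ contributes at least

$$\frac{h_j}{100h_i}\cdot\frac12\cdot\frac1{24K}\cdot\frac1{100\sqrt K}\ge\frac1M .$$

We may therefore assume that $\|y_i-z_i\|\le1/2$, and so $\kappa_i=1$, for all $i\in N(j)$. By hypothesis, $j\ne\ell$, so $t\le\ell$. Every $i$ with $D_i'(t)\ne0$ belongs to $N(j)$. Hence (3.4) gives $\partial_\tau H_z\le-3/4$.

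Second, suppose that every current $j$ has $\kappa_j<1/2$. Since $\kappa_0=1$, we have $|t|\ge1$. If $t\le-1$, then again $\partial_\tau H_z\le-3/4$. Suppose that $t\ge1$. For a current $j$, differentiating its register in the direction of $y_j-z_j$ gives $\|\nabla H_z\|\ge\kappa_j/200$. There are at most two current indices, each with $D_j'\le\lambda_j\le2(3\nu+1)h(t)$, while all other indices have $D_j'\le0$. Therefore

$$\|\nabla H_z\|\ge\partial_\tau H_z\ge\tfrac34-1600(3\nu+1)\|\nabla H_z\|,$$

which gives $\|\nabla H_z\|\ge1/M$.

Finally, the second claim follows from $H_z(0)\le0$, $\Phi\ge-2^\nu$, $\Psi\ge0$, $\sum_jD_j\le(3\nu+1)2^\nu$, and $\sum_jh_j\omega_j\le4\cdot2^\nu$. ∎

**3.1.3. A fixed dictionary.** A *label* is a triple $\alpha=(j,u,\varsigma)$, where $1\le j\le\ell$, $u\in\{\pm1\}^K$, and $\varsigma$ is either $0$ or an element $(i,k,v)$ of $N(j)\times\{1,\dots,K\}\times\{\pm1\}$. Put $h_\alpha=h_j$, and

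$$\psi_{j,u,0}=-\varphi(\|y_j-u\|)\Big(2D_j+\frac{h_j\omega_j}{100}\Big),\qquad\psi_{j,u,(i,k,v)}=\varphi(\|y_j-u\|)\frac{h_j\omega_j\gamma(y_{ik}-v)}{2400K}.$$

Given $z$, the *active* labels of stage $j$ are $(j,z_j,0)$ and the labels $(j,z_j,(i,k,z_{ik}))$. There are at most $13K$ of them, and they depend on $z_i$ only if $j\in G(i)$. By (3.5),

$$H_z=H^\circ+\sum_{\alpha\text{ active}}\psi_\alpha,$$

where $H^\circ=\Phi+\Psi-h_0\omega_0g_0/100$ is the same for all $z$.

**LEMMA 3.2.** *The gradient of $H^\circ$ is $O(1)$-Lipschitz. For all $x\ne x'$,*

$$\sum_\alpha\left(\frac{|\psi_\alpha(x)|}{h_\alpha}+\|\nabla\psi_\alpha(x)\|+\frac{\|\nabla\psi_\alpha(x)-\nabla\psi_\alpha(x')\|}{\|x-x'\|}\right)\le\frac M{100}.$$

*Proof.* The functions $D_j$ and $\omega_j$ vary only where $h(t)$ is comparable to $h_j$, and $|h'|\le h$ almost everywhere. Together with (3.3), this shows that each $\psi_\alpha$ is $O(\nu h_\alpha)$ times a product of at most three bounded functions. Their gradients have norm $O(1/h_\alpha)$ and Lipschitz constant $O(1/h_\alpha^2)$. Each summand is therefore $O(\nu)$.

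Both $\psi_{j,u,\varsigma}$ and its gradient vanish unless $t\in\mathcal I_j$ and $\|y_j-u\|<1$. At a given point, this holds for $O(\nu K)$ labels. The sum is thus $O(\nu^2K)=O(\Lambda^5)$. The claim about $H^\circ$ follows by the same differentiation. ∎

### 3.2. The Observations

We attach a rare event to every label, and make the events of active labels about half as likely. Choose a power of two $q$ with $\epsilon M^6\le\sqrt q\le2\epsilon M^6$. Let $h_*$ be the largest power of two not exceeding $LV$. For a label $\alpha$ of stage $j$, put

$$q_\alpha=q_j=q\max\{1,h_j/h_*\}^2,\qquad\bar q=\max_jq_j .$$

By (3.1) and (3.2),

$$m\bar q\le M^{-2},\qquad\sum_jq_j\le\ell q+6\bar q\le22M^{-2}.\tag{3.6}$$

Call a set $\mathcal A$ of labels *light* if $q(\mathcal A):=\sum_{\alpha\in\mathcal A}q_\alpha\le1/2$. By (3.6), the set of active labels is light for every $z$.

Identify the labels with distinct elements of the field with $2^{2K}$ elements. Let $r=\lfloor p/(2K)\rfloor\ge K$, and interpret the first $2Kr$ bits of $w$ as a polynomial of degree less than $r$ over this field. Let $I_\alpha(w)$ indicate that the first $\log_2(1/q_\alpha)$ bits of its value at $\alpha$ vanish. Under the uniform law $Q$ on $\{0,1\}^p$, the $I_\alpha$ are $r$-wise independent with means $q_\alpha$. Define

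$$Y_{\mathcal A}=\prod_{\alpha\in\mathcal A}(1-I_\alpha/2),\qquad Z_{\mathcal A}=\mathbb E_QY_{\mathcal A},\qquad P_{\mathcal A}=Y_{\mathcal A}Q/Z_{\mathcal A}.$$

**LEMMA 3.3.** *Suppose that $\mathcal A$ is light.*

*(a) $Z_{\mathcal A}=(1+O(2^{-r}))\prod_{\alpha\in\mathcal A}(1-q_\alpha/2)$, and $P_{\mathcal A}\le2Q$.*

*(b) If $\mathcal A'\subset\mathcal A$, then $P_{\mathcal A}\le\exp(2q(\mathcal A\setminus\mathcal A'))P_{\mathcal A'}$.*

*(c) Up to a factor $1+O(2^{-r})$, the probability $P_{\mathcal A}(I_\alpha=1)$ equals $q_\alpha$ if $\alpha\notin\mathcal A$, and equals $q_\alpha/(2-q_\alpha)$ if $\alpha\in\mathcal A$.*

*Proof.* By the Bonferroni inequalities, $Y_{\mathcal A}$ lies between its expansions truncated at degrees $r-2$ and $r-1$. These have the same expectations as under full independence, even conditionally on one $I_\alpha$ with $\alpha\notin\mathcal A$. The two expectations differ by at most $2^{1-r}$, and the product in (a) is at least $1/2$. Thus the formula in (a) holds for both $Z_{\mathcal A}$ and $\mathbb E_Q[Y_{\mathcal A}\mid I_\alpha]$. Applying this to $\mathcal A\setminus\{\alpha\}$ and using Bayes' rule gives (c).

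Next, $Z_{\mathcal A}\ge1-q(\mathcal A)/2$ gives $P_{\mathcal A}\le2Q$. Finally, the density in (b) is $Y_{\mathcal A\setminus\mathcal A'}\le1$ divided by its $P_{\mathcal A'}$-mean. That mean is at least $1-q(\mathcal A\setminus\mathcal A')$, because $P_{\mathcal A'}\le2Q$. ∎

Let $P_z$ be $P_{\mathcal A}$ for the set of all active labels. With $a=\epsilon M^2$ and $\beta=L/M^3$, define

$$\xi_\alpha(w)=\frac{q_\alpha-I_\alpha(w)}{q_\alpha-q_\alpha/(2-q_\alpha)},\qquad f(x,w)=\frac a\beta\Big[H^\circ(\beta x)+\sum_\alpha\xi_\alpha(w)\psi_\alpha(\beta x)\Big].\tag{3.7}$$

The integrand $f$ does not depend on $z$.

**PROPOSITION 3.4.** *For every $z$, the pair $(f,P_z)$ satisfies (A1)–(A3). If $x$ is $\epsilon$-stationary, then $\|y_\ell-z_\ell\|\le1/2$ at the point $\beta x$.*

*Proof.* The denominator of $\xi_\alpha$ is at least $q_\alpha/3$. By Lemma 3.3,

$$\mathbb E\xi_\alpha=\mathbf 1\{\alpha\text{ active}\}+O(2^{-r}),\qquad\mathbb E\xi_\alpha^2\le18/q_\alpha .$$

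Hence $F(x)=(a/\beta)[H_z+\sum_\alpha O(2^{-r})\psi_\alpha](\beta x)$. By Lemmas 3.1 and 3.2, the Lipschitz constant of $\nabla F$ is at most $a\beta M\le1$, and $F(0)-\inf F\le(a/\beta)M2^\nu\le1$. Moreover, if $\|y_\ell-z_\ell\|>1/2$ at $\beta x$, then

$$\|\nabla F(x)\|\ge a\left(1/M-O(2^{-r}M)\right)>\epsilon .$$

For the remaining assumptions, use Minkowski's inequality and Lemma 3.2. The gradient noise has root mean square at most $aM/\sqrt q\le1$. The mean-square smoothness constant is at most $a\beta M/\sqrt q\le L$. Since $h_\alpha/\sqrt{q_\alpha}\le h_*/\sqrt q$, the standard deviation of $f(x,W)$ is at most $(a/\beta)Mh_*/\sqrt q\le V$. ∎

### 3.3. What a Record Reveals

From now on, a law of one sample also denotes its product law on a block or on the entire data set. Put

$$\rho=26K\bar q,\qquad\delta=2^{-5\Lambda},\qquad p_0=p/K^2\ge K .$$

By Lemma 3.3(b), adding the active labels of one stage multiplies the density of a sample by at most $e^\rho$. By (3.6), $mK^2\rho\le1/100$.

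**3.3.1. A single block.** Our first result says that a set of block contents which is not extremely small can favor only a few keys. The counting of exceptional steps follows an idea of [15, 8, 7].

**LEMMA 3.5.** *Fix a stage $i$ and a set $\mathcal A$ containing no labels of that stage. For each $u\in\{\pm1\}^K$, let $\mathcal A_u$ consist of at most $13K$ labels $(i,u,\cdot)$, with $\mathcal A\cup\mathcal A_u$ light. Let $A$ be a set of contents for a block of $b\le m$ samples, and let $k\ge0$ be an integer. Then fewer than $2^{K/2}$ keys $u$ violate*

$$P_{\mathcal A\cup\mathcal A_u}(A)\le e^{k\rho+\delta}P_{\mathcal A}(A)+2^{-2p_0(k+1)}.\tag{3.8}$$

*Proof.* Suppose that a set $U$ of $2^{K/2}$ keys violates (3.8). Let $R_u\le e^\rho$ be the one-sample density of $P_{\mathcal A\cup\mathcal A_u}$ with respect to $P_{\mathcal A}$. Under $P_{\mathcal A}$,

$$X_s=\frac1{|U|}\sum_{u\in U}\prod_{s'\le s}R_u(W_{s'})$$

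is a martingale with $X_0=1$. Each product lies in $[0,3]$, and $X_s\le e^\rho X_{s-1}$.

First, condition on the past and draw $W_s$ from $Q$. The summands are then $r'$-wise independent, where $r'\ge p/(30K^2)$ is the largest even integer not exceeding $r/(13K)$. In the expansion of the centered moment of order $r'$, only tuples in which no key occurs exactly once contribute. There are at most $(r'|U|^{1/2})^{r'}$ such tuples. With $\theta=2^{-K/8}$, Markov's inequality gives

$$Q(|X_s-\mathbb E_QX_s|>\theta)\le\left(\frac{3r'}{\theta|U|^{1/2}}\right)^{r'}\le\eta:=2^{-p/(300K)}.$$

Since $P_{\mathcal A}\le2Q$, we also have $|X_{s-1}-\mathbb E_QX_s|\le6|U|^{-1/2}\le\theta$. Therefore, under $P_{\mathcal A}$, the exceptional event $X_s>X_{s-1}+2\theta$ has conditional probability at most $2\eta$.

Second, more than $k$ exceptional steps occur with probability at most $(2m\eta)^{k+1}$. With at most $k$ such steps, $X_b\le e^{k\rho}(1+2m\theta)\le e^{k\rho+\delta}$. Hence

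$$\frac1{|U|}\sum_{u\in U}P_{\mathcal A\cup\mathcal A_u}(A)=\mathbb E_{P_{\mathcal A}}[X_b\mathbf 1_A]\le e^{k\rho+\delta}P_{\mathcal A}(A)+3(2m\eta)^{k+1}.$$

Since $6m\eta\le2^{-2p_0}$, this contradicts the choice of $U$. ∎

**3.3.2. Exposed stages.** Let $z_2,\dots,z_\ell$ be independent and uniform, and draw the data from $P_z$. Fix a deterministic $m$-limited solver that takes at least one step and has work at most an integer $T\le2^{4\Lambda}$. For $0\le s\le T$, let $\Pi_s$ be its record after $s$ steps, held constant after it stops.

For a possible record $\pi$ and a block $B$, let $A_B(\pi)$ be the set of contents of $B$ that would produce the messages attributed to $B$ in $\pi$. An unread block is unrestricted. Each message depends on the data only through one block and the earlier messages. Therefore

$$\{\Pi_s=\pi\}=\bigcap_B\{W_B\in A_B(\pi)\}.\tag{3.9}$$

This is the rectangle property of communication protocols. We use it to follow a chain of pointers, in the spirit of [13].

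For a set $G$ of stages, let $P_z^G$ be the law obtained from $P_z$ by deleting the active labels of the stages in $G$. If $G\supset G(i)$, then $P_z^G$ does not depend on $z_i$.

For $i\ge2$, the *$i$-pattern* of a block lists the pairs (position in the block, label $\alpha$) for which $I_\alpha=1$. Here $\alpha$ ranges over all labels $(j,z_j,\cdot)$ with $j\in G(i)\setminus\{i\}$, whether active or not. There are at most $125K$ such labels, and they do not depend on $z_i$.

A pattern is *sparse* if it contains at most $30\Lambda$ pairs. There are at most $(125Km+1)^{30\Lambda}\le2^{90\Lambda^2}$ sparse patterns. Let $\mathcal N_i$ be the set of block contents whose $i$-pattern is not sparse. By $r$-wise independence, Lemma 3.3(a) and a union bound, every $G$ satisfies

$$P_z^G(\mathcal N_i)\le(250Km\bar q)^{30\Lambda}\le2^{-30\Lambda}.\tag{3.10}$$

Write $z_{-i}$ for the keys other than $z_i$. Let $U_i(\pi,z_{-i})$ be the set of keys $u$ that violate (3.8) for at least one of the following choices:

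- $\mathcal A$ consists of the active labels outside a set of at most twelve stages containing $G(i)$;
- $\mathcal A_u$ consists of the labels that would be active at stage $i$ if $z_i=u$;
- $A$ is the part of $A_B(\pi)$ with a specified sparse $i$-pattern, where $B$ has been read;
- $0\le k\le m$.

For $k>m$, (3.8) holds automatically. If $i=\ell$ and the solver stops at $\pi$ with output $x$, we also include the key $u$, if there is one, with $\|y_\ell-u\|\le1/2$ at $\beta x$. By Lemma 3.5,

$$|U_i(\pi,z_{-i})|\le2^{K/2}(\ell+1)^{12}\,T\,2^{90\Lambda^2}(m+1)+1\le2^{3K/4}.\tag{3.11}$$

We call stage $i\ge2$ *exposed* at $\pi$ if $z_i\in U_i(\pi,z_{-i})$. No stage is exposed at the empty record.

Finally, call $(z,\pi)$ *regular* if both of the following hold.

- **(R1)** $\prod_BP_z(A_B(\pi))\ge2^{-2mp}$.
- **(R2)** $P_z^G(A_B(\pi)\cap\mathcal N_i)\le\delta P_z(A_B(\pi))$ for every read block $B$, every $i\ge2$, and every $G$ with $|G|\le6$.

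**LEMMA 3.6.** *With probability at least $1-2^{-2\Lambda}$, the pair $(z,\Pi_s)$ is regular for all $s\le T$.*

*Proof.* The empty record is regular, so fix $z$ and $s\ge1$. The possible records form a prefix-free set of at most $2^{mp}$ strings. By (3.9), (R1) fails with probability at most $2^{-mp}$.

Next, fix $i$ and $G$. By (3.9), the expectation of

$$\mathbf 1\{B\text{ is read by step }s\}\,\frac{P_z^G(A_B(\Pi_s)\cap\mathcal N_i)}{P_z(A_B(\Pi_s))}$$

is the probability that $B$ is read and lies in $\mathcal N_i$, when $B$ alone is drawn from $P_z^G$. Whether $B$ is read by step $s$ depends only on the other blocks. By (3.10), the sum of these expectations over $B$ is therefore at most $T2^{-30\Lambda}$.

Markov's inequality and a union bound give a total failure probability of at most

$$T2^{-mp}+T^2(\ell+1)^7\,2^{-30\Lambda}/\delta\le2^{-2\Lambda},$$

where we used $\ell+1\le2^{2\Lambda}$. ∎

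The next result shows that deleting unexposed stages cannot make the record much less likely.

**LEMMA 3.7.** *Suppose that $(z,\pi)$ is regular. Let $G\subset[2,\ell]$ contain at most six stages, none of them exposed at $\pi$. Then, for every collection $\mathcal B$ of blocks,*

$$\prod_{B\in\mathcal B}P_z(A_B(\pi))\le2\prod_{B\in\mathcal B}P_z^G(A_B(\pi)).$$

*Proof.* Unread blocks contribute one to both products. Fix a read block $B$, and put $A=A_B(\pi)$ and $k_B=\lfloor-\log_2P_z(A)/p_0\rfloor$. By this definition and (R1),

$$2^{-2p_0(k_B+1)}\le2^{-p_0}P_z(A),\qquad\sum_Bk_B\le2mK^2.\tag{3.12}$$

First, we delete one stage. Take $G'\subset G$ and $i\in G\setminus G'$, and put $G''=G'\cup G(i)$. Consider the two densities on the block,

$$\frac{dP_z^{G'}}{dP_z^{G''\setminus\{i\}}}\qquad\text{and}\qquad\frac{dP_z^{G'\cup\{i\}}}{dP_z^{G''}} .$$

Both restore the active labels of the same stages, namely those in $G''\setminus(G'\cup\{i\})\subset G(i)\setminus\{i\}$. Hence both are functions of the $i$-pattern, and they differ only in their normalizing constants. By Lemma 3.3(a), their ratio is at most $(1+O(2^{-r}))^m\le e^\delta$. By Lemma 3.3(b), each is at most $3$.

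Let $A'$ be the part of $A$ with one specified sparse $i$-pattern. Since $i$ is not exposed, (3.8) gives

$$P_z^{G''\setminus\{i\}}(A')\le e^{k_B\rho+\delta}P_z^{G''}(A')+2^{-2p_0(k_B+1)}.$$

Multiply by the value of the first density on $A'$, and sum over the sparse patterns. Using (R2) for the other patterns, together with (3.12), we obtain

$$P_z^{G'}(A)\le e^{k_B\rho+2\delta}P_z^{G'\cup\{i\}}(A)+\left(3\cdot2^{90\Lambda^2-p_0}+\delta\right)P_z(A).$$

The last coefficient is at most $2\delta$.

Second, apply this inequality at most six times, starting from $G'=\emptyset$. Since $e^{6k_B\rho+12\delta}\le2$,

$$P_z(A)\le e^{6k_B\rho+12\delta}P_z^G(A)+24\delta P_z(A).$$

Thus $P_z(A)\le e^{6k_B\rho+60\delta}P_z^G(A)$.

Finally, at most $T$ blocks have been read. By (3.12), the product of these factors over any collection is at most $\exp(12mK^2\rho+60T\delta)\le2$. ∎

**3.3.3. The rate of discovery.** For $i\ge3$, put

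$$n_i=\Big(26K\sum_{j\in G(i)}q_j\Big)^{-1}.$$

By (3.6), $n_i\ge m$. If $e_i=0$, then (3.3) gives $q_j\le16q$ for $j\in G(i)$, so $n_i\ge1/(2500Kq)$.

**PROPOSITION 3.8.** *Fix $i\ge3$ and $0\le s<s'\le T$. Let $\mathcal E_{i,s,s'}$ be the event that*

- *$(z,\Pi_s)$ is regular, and no stage of $G(i)$ is exposed at $\Pi_s$;*
- *the work in steps $s+1,\dots,s'$ is at most $n_i$; and*
- *stage $i$ is exposed at $\Pi_{s'}$.*

*Then $\mathbb P(\mathcal E_{i,s,s'})\le6\cdot2^{-K/4}$.*

*Proof.* The event is determined by $(z,\Pi_{s'})$. Fix a pair $(z,\pi)$ in it, and factor its likelihood by (3.9).

For blocks not read in steps $s+1,\dots,s'$, the sets $A_B$ are the same as at step $s$, so Lemma 3.7 applies with $G=G(i)$. The other blocks contain at most $n_i$ samples in total. By Lemma 3.3(b), their joint density under $P_z$ is at most $e$ times their joint density under $P_z^{G(i)}$. Therefore

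$$P_z(\Pi_{s'}=\pi)\le2e\,P_z^{G(i)}(\Pi_{s'}=\pi).$$

When the data are drawn from $P_z^{G(i)}$, the key $z_i$ is uniform and independent of $(\Pi_{s'},z_{-i})$. By (3.11), stage $i$ is then exposed with probability at most $2^{-K/4}$. Summing over $\pi$ and averaging over $z$ proves the claim. ∎

We can now prove the main result.

**THEOREM 3.9.** *There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1/4$, $1\le L\le1/\epsilon$ and $V\ge1$. Let $p$ and $m$ be integers satisfying*

$$p\ge\Lambda^c,\qquad1\le m\le\epsilon^{-2}\Lambda^{-c},\qquad\text{where }\Lambda=\lceil\log_2(p/\epsilon)\rceil .$$

*Then there are an integrand $f$ in dimension $d=O(\Lambda^4)$ and a finite family of laws on $\{0,1\}^p$, each satisfying (A1)–(A3), such that the following holds. For every sample size, every $m$-limited solver with work at most*

$$\Lambda^{-c}L\epsilon^{-3}\min\{1,V/\sqrt m\}\tag{3.13}$$

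*outputs an $\epsilon$-stationary point with probability at most $\epsilon$, when the law is drawn uniformly from the family.*

*Proof.* Take $f$ from (3.7) and the laws $P_z$. By conditioning on its seed, we may assume that the solver is deterministic. If it takes no step, it succeeds with probability at most $2^{-K}$ by Proposition 3.4. Otherwise, the preceding results apply, since (3.13) is at most $2^{4\Lambda}$.

By Lemma 3.6 and Proposition 3.8, outside an event of probability at most

$$2^{-2\Lambda}+6\ell T^2\,2^{-K/4}\le\epsilon,$$

all records are regular and no $\mathcal E_{i,s,s'}$ occurs. Suppose that the solver succeeds on such an outcome. By Proposition 3.4, stage $\ell$ is exposed when it stops. For $2\le i\le\ell$, let $s_i\ge1$ be the first step at which some stage of index at least $i$ is exposed. These steps are nondecreasing in $i$.

First, $s_{i-1}<s_i$ for $i\ge3$. Otherwise, let $i'\ge i$ be exposed at step $s_i$. By (3.3), $G(i')\subset[i-1,\ell]$, so no stage of $G(i')$ is exposed at step $s_i-1$. One step costs at most $m\le n_{i'}$. Thus $\mathcal E_{i',s_i-1,s_i}$ occurs, which is a contradiction. It follows also that stage $i$ itself is exposed at step $s_i$.

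Second, let $i$ have level zero, so that $i\ge\nu+1\ge3$. No stage of $G(i)$ is exposed at step $s_{i-1}-1$. Since $\mathcal E_{i,s_{i-1}-1,s_i}$ does not occur, the work in steps $s_{i-1},\dots,s_i$ exceeds $1/(2500Kq)$.

Finally, there are $2^\nu$ stages of level zero, and no two are adjacent. The corresponding ranges of steps are therefore disjoint, and the total work exceeds

$$\frac{2^\nu}{2500Kq}\ge M^{-27}L\epsilon^{-3}\min\{1,V/\sqrt m\}.$$

This contradicts (3.13). ∎

## 4. Consequences for Filters and Sample Average Solvers

We first consider solvers that sweep repeatedly through the data. The choice $V=1/\epsilon$ below also gives a lower bound for the customary problem class, in which only the gradient noise is restricted.

**COROLLARY 4.1.** *In the notation of Theorem 3.9, suppose that $\min\{p,\epsilon^{-2}\}\ge\Lambda^c$ and $V=1/\epsilon$. There is a family of problems satisfying (A1)–(A3), with one integrand in dimension $O(\Lambda^4)$, for which the following holds. If a solver makes $R$ passes over $n$ samples in a fixed order, retains $S\ge1$ bits between samples, and succeeds with probability greater than $\epsilon$ on every member, then*

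$$Rn\ge\Lambda^{-3c}\min\left\{L\epsilon^{-3},\ p\,\epsilon^{-4}/S\right\}.$$

*Proof.* Apply Theorem 3.9 with $m=\lfloor\epsilon^{-2}\Lambda^{-c}\rfloor$, for which $V/\sqrt m\ge1$. If $n<m$, an $m$-limited solver can copy all of the data within the work bound (3.13), and then simulate any number of passes. Hence $n\ge m$.

Divide the data into $\lceil n/m\rceil$ consecutive blocks of size at most $m$, and record the state after each block in each pass. The work is $Rn$, and the record has at most $2RnS/m$ bits. By Theorem 3.9, either $Rn>\Lambda^{-c}L\epsilon^{-3}$ or $2RnS/m>mp$. ∎

Take $p$ and $S$ to be sufficiently large powers of $\log(1/\epsilon)$. Corollary 4.1 and Proposition 2.2(b) then show that, for every $n\ge n_0$, the worst-case optimal number of passes is

$$\tilde\Theta\Big(1+\frac L{n\epsilon^3}\Big).$$

In particular, a solver with polylogarithmic memory that uses only $\tilde O(\epsilon^{-2})$ samples needs $\tilde\Theta(\epsilon^{-1})$ passes in the mean-square smooth setting. It needs $\tilde\Theta(\epsilon^{-2})$ passes in the bounded variance setting.

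If the samples may have polynomial length, we can allow arbitrary access to individual samples and also require unit variance for the values.

**COROLLARY 4.2.** *Let $S\ge1$ be at most a fixed power of $1/\epsilon$, let $1\le L\le1/\epsilon$, and let $\epsilon$ be sufficiently small. There is a family satisfying (A1)–(A3), with $V=1$, $p=\lceil S\epsilon^{-4}\rceil$ and $d=O(\log^4(S/\epsilon))$, for which the following holds. Suppose that each oracle call returns an arbitrary $S$-bit function of one sample, where the solver chooses both the function and the sample adaptively and retains all answers. Then $\tilde\Omega(L\epsilon^{-3})$ calls are needed to succeed with probability greater than $\epsilon$ on every member.*

*Proof.* A solver making at most $\epsilon^{-4}$ calls is $1$-limited. Apply Theorem 3.9 with $m=1$. ∎

At finite precision, Corollary 4.2 covers sampled derivatives of any fixed order, exact proximal steps, reshuffled gradient methods, and Bayesian optimization with its entire history. It also covers the filters of [14], even if every surrogate is minimized globally. Their observation covariance depends on the unknown law, so here it must be estimated or replaced by a fixed model.

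Both limits in Theorem 3.9 are needed. If either a block or the record can hold $n_0=\tilde O(\epsilon^{-2})$ samples, then Proposition 2.2(a) reduces the work to $n_0$. The factor $\min\{1,V/\sqrt m\}$ is also needed. Run in blocks of size $m$, the solver of Proposition 2.2(c) writes $\tilde O(1)$ bits per block. It is therefore $m$-limited once $pm^2$ exceeds $L\epsilon^{-3}$ by a polylogarithmic factor, and it then matches (3.13) up to such factors.

## 5. Conclusions

We studied whether a solver can convert the small sample size of SAA into a small amount of work. For the nonconvex problems described by (A1)–(A3), we proved a lower bound that allows adaptive rereading, unlimited computation on each block, and a permanent record. When only the gradient noise is restricted and the memory is polylogarithmic, it determines the number of passes up to logarithmic factors. In this setting, reuse reduces the number of distinct samples, but it does not reduce the worst-case number of reads.

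Several questions remain. Our blocks are disjoint and fixed in advance, so the theorem does not cover unrestricted joint computations on adaptively chosen, overlapping batches. We have not determined the number of passes when $V=1$ and the samples have only polylogarithmically many bits. Finally, the logarithmic exponents are large, and we have not tried to optimize them.
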